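# A Critical Hölder Exponent for Generalized Global Error Bounds with Compact Sets of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long showed that a Caristi-like descent condition yields a global error bound in terms of the minimal time function of a compact convex set $F$, provided that the set of points from which a solution can be reached is closed. We study when this proviso can be dropped. Let $F$ contain the origin and have dimension at least two. For locally Lipschitz functions, it can be dropped exactly when the origin lies in the quasi-relative interior of $F$. For real-valued lower semicontinuous functions, the exact condition requires in addition that $F$ have a nonempty intrinsic core. Between these classes, when the origin is a quasi-relative interior point, there is a critical Hölder exponent, determined by the Minkowski asymmetry of $F$ at small scales. Every exponent in $[0,1]$ occurs in every infinite-dimensional Banach space. As an application, we characterize the compact convex sets for which Long's subdifferential criterion is valid for all continuous convex inequalities.

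## 1 Introduction

Error bounds estimate the distance to the solution set of an inequality by its residual. Their study goes back to Hoffman [12], and a standard way to obtain them is to combine a descent condition with Ekeland's variational principle [8]. We refer to [1, 2, 5] and to the recent paper [11]. In this approach the descent condition is imposed on a complete space, so that it still applies at the limit of a descent sequence.

When only the directions in a set $F$ are allowed, the distance is replaced by the minimal time function $T_F$ (see [7, 16]). Long introduced the corresponding local error bounds in [13] and global ones in [14]. An inequality $f(x)\le 0$ with solution set $S$ has a *generalized global error bound* if, for some $\tau>0$,
$$T_F(x,S)\le \tau[f(x)]_+\quad\text{for all }x\in C_F:=S-\operatorname{cone}F .$$
For compact convex $F$, he obtained two necessary conditions, both imposed only on $C_F$. The first is a Caristi-like condition, which is sufficient if $C_F$ is closed [14, Theorem 4.3]. The second is a subdifferential condition for continuous convex $f$, which is sufficient if $0\in\operatorname{int}F$ [14, Theorem 4.4].

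These additional assumptions are restrictive. A compact set has interior points only in finite dimensions, and the closedness of $C_F$ depends on the unknown set $S$. The usual argument dispenses with them when $\operatorname{cone}F$ is a subspace, since descent then never leaves $C_F$. We are not aware of an earlier characterization of the sets $F$ for which they can be removed.

In this paper, we show that the answer depends on the regularity of $f$. Let $F$ be compact and convex, with $0\in F$ and dimension at least two. The Caristi-like condition alone gives an error bound

- for all locally Lipschitz $f$ if and only if $0\in\operatorname{qri}F$;
- for all real-valued lower semicontinuous $f$ if and only if $0\in\operatorname{qri}F$ and $\operatorname{icr}F\ne\emptyset$;
- when $0\in\operatorname{qri}F$, for all locally $\alpha$-Hölder $f$ if $\alpha>\kappa/(1+\kappa)$, but not if $\alpha<\kappa/(1+\kappa)$.

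Here qri and icr denote the quasi-relative interior and the intrinsic core. The number $\kappa$ is the growth exponent of the Minkowski asymmetry of $F$, measured up to an error tending to zero. The subdifferential condition turns out to be sufficient for all continuous convex $f$ if and only if $0\in\operatorname{qri}F$.

The paper is organized as follows. Section 2 collects definitions and two lemmas. Section 3 proves the classification and computes the critical exponent for a family of simplices. Section 4 treats convex inequalities and the roles of differentiability and compactness. Section 5 contains conclusions.

## 2 Notations and Preliminaries

Let $X$ be a real Banach space with closed unit ball $\mathbb B$. Except in Example 4.1, $F\subset X$ is compact and convex, and $0\in F\neq\{0\}$. The assumption $0\in F$ is harmless, because replacing $F$ by $[0,1]F$ changes none of the conditions (E), (D), (G) below. Put
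$$K:=\operatorname{cone}F,\quad Y:=\overline{\operatorname{span}}\,F,\quad \|F\|:=\max_{u\in F}\|u\|,\quad \sigma_F(x^*):=\sup_{u\in F}\langle x^*,u\rangle .$$
The gauge $\rho(u):=\inf\{t\ge0\mid u\in tF\}$ is sublinear and has domain $K$. Moreover, $\{\rho\le t\}=tF$ and $\|u\|\le\|F\|\rho(u)$. We write
$$T_F(x,y):=\rho(y-x),\qquad T_F(x,S):=\inf_{y\in S}T_F(x,y).$$
For closed $S$, the sublevel sets $S-tF$ of $T_F(\cdot,S)$ are closed, and the infimum is attained when it is finite.

A point $a\in F$ belongs to $\operatorname{icr}F$ if $\operatorname{cone}(F-a)$ is a subspace (see [6]). It belongs to $\operatorname{qri}F$ if the closure of this cone is a subspace [3]. Thus $0\in\operatorname{qri}F$ means that $\overline K=Y$.

Throughout, $f:X\to\mathbb R$ is lower semicontinuous, $S:=\{f\le0\}$ satisfies $\emptyset\ne S\ne X$, and $C_F:=S-K$. For $\beta>0$, consider the following conditions.

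$(\mathrm E_\beta)$ $\ \beta T_F(x,S)\le f(x)$ for all $x\in C_F\setminus S$.

$(\mathrm D_\beta)$ For every $x\in C_F\setminus S$ there is $y\in C_F\setminus\{x\}$ such that $[f(y)]_+\le f(x)-\beta T_F(x,y)$.

A generalized global error bound means that $(\mathrm E_\beta)$ holds for some $\beta$. Condition $(\mathrm D_\beta)$ is Long's Caristi-like condition. We denote by $(\mathrm D'_\beta)$ the weaker condition in which $y$ may be any point of $X\setminus\{x\}$.

**Definition 2.1** The set $F$ is *admissible* for a class of functions if every $f$ in that class which satisfies $(\mathrm D_\beta)$ for some $\beta>0$ has a generalized global error bound.

**Definition 2.2** The *asymmetry of $F$ at resolution* $\eta>0$ is
$$m_F(\eta):=\inf\{M\ge1\mid c-F\subset MF+\eta\mathbb B\ \text{ for some }c\in X\}.$$
We set
$$\kappa_F:=\limsup_{\eta\downarrow0}\frac{\log m_F(\eta)}{\log(1/\eta)},\qquad \alpha_F:=\frac{\kappa_F}{1+\kappa_F},$$
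with $\alpha_F:=1$ if $\kappa_F=\infty$.

For $\eta=0$, the same formula gives the classical Minkowski asymmetry [4, 10], which was studied in normed spaces in [17]. The function $m_F$ is nonincreasing and does not change when $F$ is translated.

**Lemma 2.1** (i) *For $\eta>0$, the number $m_F(\eta)$ is finite. If $M>m_F(\eta)$, there is $c\in MF$ with $c-F\subset MF+2\eta\mathbb B$.*

(ii) *The following are equivalent:* (a) $\operatorname{icr}F\ne\emptyset$; (b) $c-F\subset MF$ *for some $c\in X$ and $M\ge1$;* (c) $m_F$ *is bounded.*

*Proof* (i) If $u_1,\dots,u_N\in F$ form an $\eta$-net of $F$, then $u_1+\dots+u_N-F\subset NF+\eta\mathbb B$. If $c-F\subset MF+\eta\mathbb B$, then $c\in MF+\eta\mathbb B$ because $0\in F$. Moving $c$ by at most $\eta$ gives the second claim.

(ii) Let $a\in\operatorname{icr}F$ and $F':=F-a$. The compact set $-F'$ is covered by the closed sets $nF'$, $n\in\mathbb N$. By Baire's theorem, some $nF'$ contains a relative neighborhood of a point $-w\in -F'$. Hence $-(1-\lambda)w-\lambda F'\subset nF'$ for small $\lambda>0$. Dividing by $\lambda$ gives (b).

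Assume (b) and put $a:=c/(M+1)$. For each $u\in F$ there is $u'\in F$ with $c=u+Mu'$. Thus $a\in F$ and $a-u=M(u'-a)$, which gives (a).

Clearly (b) implies (c). If (c) holds, fix $M>\sup m_F$ and apply (i) with $\eta=1/n$. A cluster point of the resulting points $c_n\in MF$ satisfies (b). □

For a lower semicontinuous $g:X\to[0,\infty)$ and $b>0$, let
$$Z_b(g):=\{z\in X\mid g(z)\le g(z+u)+b\rho(u)\ \text{ for all }u\in K\}.$$
These sets increase with $b$, and they are closed if $g$ is continuous. Part (i) below is the compact case of the directional Ekeland principle of [7, 14].

**Lemma 2.2** (i) *For every $x\in X$ there is $u\in K$ such that $x+u\in Z_b(g)$ and $g(x+u)+b\rho(u)\le g(x)$.*

(ii) *If $(\mathrm D'_\beta)$ holds and $0<b<\beta$, then $Z_b([f]_+)\cap C_F\subset S$.*

(iii) *If $(\mathrm E_\beta)$ fails, there are $b\in(0,\beta)$, $x\in C_F$ and $u\in K$ such that $\rho(u)<T_F(x,S)$ and $x+u\in Z_b([f]_+)\setminus S$.*

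*Proof* The function $u\mapsto g(x+u)+b\rho(u)$ is lower semicontinuous with compact sublevel sets. By the subadditivity of $\rho$, any minimizer satisfies (i). Part (ii) follows from the definitions, since $\rho(u)>0$ for $u\neq 0$. For (iii), choose $x\in C_F\setminus S$ and $b<\beta$ with $f(x)<bT_F(x,S)$, and apply (i) to $[f]_+$. □

## 3 Necessary and Sufficient Conditions for Admissibility

Our main result is the following.

**Theorem 3.1** *Suppose that $\dim Y\ge2$.*

(i) *$F$ is admissible for locally Lipschitz functions if and only if $0\in\operatorname{qri}F$.*

(ii) *Let $0<\alpha<1$ and $p:=\alpha/(1-\alpha)$. If $0\in\operatorname{qri}F$ and*
$$m_F(\eta)=O\big(\eta^{-p}|\log\eta|^{-q}\big)\ \text{ as }\eta\downarrow0,\quad\text{for some }q>\frac{3-\alpha}{1-\alpha},\tag{1}$$
*then $F$ is admissible for locally $\alpha$-Hölder functions. Conversely, admissibility for this class implies $0\in\operatorname{qri}F$ and $m_F(\eta)=O(\eta^{-p})$.*

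(iii) *$F$ is admissible for real-valued lower semicontinuous functions if and only if $0\in\operatorname{qri}F$ and $\operatorname{icr}F\ne\emptyset$. The same condition characterizes admissibility for continuous functions.*

*In each sufficiency statement, $(\mathrm D'_\beta)$ already implies $(\mathrm E_\beta)$ with the same $\beta$. If $\dim Y=1$, this implication holds for every lower semicontinuous $f$.*

Since $\alpha>\alpha_F$ means $p>\kappa_F$, and $\alpha<\alpha_F$ means $p<\kappa_F$, part (ii) has an immediate consequence.

**Corollary 3.1** *Let $\dim Y\ge2$, $0\in\operatorname{qri}F$ and $0<\alpha<1$. Then $F$ is admissible for locally $\alpha$-Hölder functions if $\alpha>\alpha_F$, and it is not if $\alpha<\alpha_F$.*

The proof rests on three propositions. The first moves the points provided by Ekeland's principle into a prescribed translate of $-K$. In the Lipschitz case, we apply the principle again with the directions reversed. In the Hölder case, we use successive corrections in the spirit of Graves [9].

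**Proposition 3.1** *Let $0\in\operatorname{qri}F$ and $0<\alpha\le1$, and assume (1) if $\alpha<1$. Let $g:X\to[0,\infty)$ satisfy $|g(x)-g(y)|\le H\|x-y\|^\alpha$ on $X$, where $H>0$. If $0<b<b'$, $z_0\in Z_b(g)$ and $s\in z_0+Y$, then $z_0$ lies in the closure of $Z_{b'}(g)\cap(s-K)$.*

*Proof* [Case $\alpha=1$] Define
$$\psi(v):=\inf_{u\in K}\{b\rho(u)+H\|v-u\|\},\qquad \Phi(x):=g(x)+\psi(x-z_0).$$
The function $\psi$ is nonnegative and $H$-Lipschitz, $\psi(0)=0$, and
$$\psi(v+u)\le\psi(v)+b\rho(u)\quad\text{for }v\in X,\ u\in K.\tag{2}$$
For $x\in X$ and $u\in K$,
$$g(x)+H\|x-z_0-u\|+b\rho(u)\ge g(z_0+u)+b\rho(u)\ge g(z_0).$$
Thus $z_0$ is a global minimizer of the $2H$-Lipschitz function $\Phi$.

Put $\eta:=(b'-b)/(4H)$. Since $F$ is compact and $F\subset -\overline K$, there is $M>0$ with $F\subset-MF+\eta\mathbb B$. Put $\theta:=(b'-b)/(2M)$, and take any $x\in s-K$. Lemma 2.2 (i), applied to $\Phi$ and $-F$, gives $w_0\in K$ such that $z:=x-w_0$ satisfies
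$$\theta\rho(w_0)\le\Phi(x)-\Phi(z)\le2H\|x-z_0\|,\qquad \Phi(z)\le\Phi(z-w)+\theta\rho(w)\quad(w\in K).$$

Every $u\in K$ can be written as $u=-w+e$ with $\rho(w)\le M\rho(u)$ and $\|e\|\le\eta\rho(u)$. Therefore
$$\Phi(z+u)\ge\Phi(z)-(\theta M+2H\eta)\rho(u)=\Phi(z)-(b'-b)\rho(u).$$
Together with (2), this gives $z\in Z_{b'}(g)$. Moreover, $z\in s-K$ and
$$\|z-z_0\|\le(1+2H\|F\|/\theta)\|x-z_0\|.$$
Since $s-z_0\in\overline K$, the point $x$ can be taken arbitrarily close to $z_0$.

[Case $\alpha<1$] For $k\ge1$, put
$$t_k:=2^{-k},\quad \eta_k:=(k^{-2}t_k^{1-\alpha})^{1/\alpha},\quad M_k:=m_F(\eta_k)+1,\quad r_{k+1}:=2t_k\eta_k .$$
By (1), $t_km_F(\eta_k)=O(k^{2/(1-\alpha)-q})$, so $\sum t_kM_k<\infty$. The numbers
$$\mu_{k+1}:=2Hr_{k+1}^\alpha/t_{k+1}=2^{2+\alpha}Hk^{-2}$$
are summable as well. By Lemma 2.1 (i), choose $c_k\in M_kF$ with
$$c_k-F\subset M_kF+2\eta_k\mathbb B.\tag{3}$$
Then $v_k:=\sum_{i\ge k}t_ic_i$ belongs to $Y$, and $v_k\to0$.

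Given $\varepsilon>0$, fix $n\ge2$ so large that
$$\sum_{k\ge n}\mu_k\le b'-b,\qquad \sum_{k\ge n}(r_k+t_k\|F\|)<\varepsilon .$$
Set $b_{n-1}:=b$ and $b_k:=b_{k-1}+\mu_k$. For $k\geq n$, we construct $y_{k-1}\in Z_{b_{k-1}}(g)$ and $w_k\in K$ such that
$$x_k:=s-w_k-v_k\quad\text{satisfies}\quad\|x_k-y_{k-1}\|\le r_k.\tag{4}$$
Start with $y_{n-1}:=z_0$. A suitable $w_n$ exists because $s-v_n-z_0\in Y=\overline K$.

Suppose that (4) holds for $k$. Lemma 2.2 (i) gives $u\in K$ such that $y_k:=x_k+u\in Z_{b_k}(g)$ and $g(y_k)\le g(x_k)-b_k\rho(u)$. On the other hand,
$$g(y_k)\ge g(y_{k-1}+u)-Hr_k^\alpha\ge g(y_{k-1})-b_{k-1}\rho(u)-Hr_k^\alpha\ge g(x_k)-b_{k-1}\rho(u)-2Hr_k^\alpha .$$
Hence $\mu_k\rho(u)\le2Hr_k^\alpha$, that is, $u\in t_kF$. By (3), we can write $t_kc_k-u=w+e$ with $w\in t_kM_kF$ and $\|e\|\le r_{k+1}$. Put $w_{k+1}:=w_k+w$. Then
$$x_{k+1}=x_k-w+t_kc_k=y_k+e,$$
so (4) holds for $k+1$.

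Since $\sum t_kM_k<\infty$, the sequence $(w_k)$ converges and stays in a fixed multiple of $F$. Its limit $w_\infty$ therefore belongs to $K$. By (4), $y_k\to z:=s-w_\infty$, and $z\in Z_{b'}(g)$ because this set is closed. Finally, $\|y_k-y_{k-1}\|\le r_k+t_k\|F\|$ gives $\|z-z_0\|<\varepsilon$. □

The next proposition shows that the condition $0\in\operatorname{qri}F$ cannot be omitted.

**Proposition 3.2** *If $\dim Y\ge2$ and $0\notin\operatorname{qri}F$, some locally Lipschitz function satisfies $(\mathrm D_\beta)$ for some $\beta>0$ and has no generalized global error bound.*

*Proof* By separation, some element of $X^*$ is nonnegative on $K$ and nonzero on $Y$. Adding a second functional, independent of it on $Y$, we obtain a bounded linear map $\Pi:X\to\mathbb R^2$ for which $\overline{\Pi K}$ is a two-dimensional cone different from $\mathbb R^2$. After a linear change of coordinates,
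$$(1,0)\in\overline{\Pi K}\subset\{\xi\in\mathbb R^2\mid\xi_2\ge0\}.\tag{5}$$
Fix $\bar u\in F$ with $\delta:=(\Pi\bar u)_2>0$. For every $S'\subset\mathbb R^2$,
$$T_F(x,\Pi^{-1}S')=T_{\Pi F}(\Pi x,S').\tag{6}$$

Let $S':=\{\xi\mid\xi_2\le-e^{-\xi_1}\}$ and $\varphi:=T_{\Pi F}(\cdot,S')$. The function $\varphi$ is convex and lower semicontinuous, and its zero set is $S'$. By (5), it is infinite when $\xi_2\ge0$. If $\xi_2<0$, then $\xi+(t,0)\in\operatorname{int}S'$ for large $t$, so (5) gives $\varphi(\xi)<\infty$. Thus $\varphi$ is finite, and hence locally Lipschitz, on the open half-plane $\{\xi_2<0\}$. Define
$$f(x):=\min\{\varphi(\xi),\,1+|\xi_2|\},\qquad\xi:=\Pi x.$$
Near a point with $\xi_2\ge0$, the minimum equals $1+|\xi_2|$ by the lower semicontinuity of $\varphi$. So $f$ is locally Lipschitz, $S=\Pi^{-1}S'$, and $C_F=\{x\mid\xi_2<0\}$.

Let $x\in C_F\setminus S$. If $f(x)=\varphi(\xi)$, then by (6) there is $y\in S$ with $T_F(x,y)=f(x)$. Otherwise, for small $t>0$, the point $y:=x+t\bar u$ belongs to $C_F$ and satisfies $f(y)\le f(x)-t\delta$. Hence $(\mathrm D_\beta)$ holds with $\beta=\min\{1,\delta\}$.

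However, at points with $\xi=(0,-1/n)$ we have $f\le2$, while $T_F(\cdot,S)\to\infty$ as $n\to\infty$. □

The last proposition uses large asymmetry to construct a Hölder function with arbitrarily steep descent at every point of $C_F\setminus S$.

**Proposition 3.3** *Let $0\le\alpha<1$, and suppose that*
$$\sup_{0<\eta\le1}m_F(\eta)^{1-\alpha}\eta^\alpha=\infty.\tag{7}$$
*Then there is a bounded continuous function $f$, globally $\alpha$-Hölder if $\alpha>0$, which satisfies $(\mathrm D_\beta)$ for every $\beta>0$ and has no generalized global error bound.*

*Proof* We first construct the solution set. Let $(u_i)$ be a dense sequence in $F$ with $u_1\ne0$. Put $s_1:=0$ and
$$s_{j+1}:=s_j+u_1+\dots+u_j+\lambda_ju_1,$$
where $\lambda_j\ge0$ is so large that $\|s_{j+1}\|\ge4\|s_j\|+1$. The set $S:=\{s_j\mid j\geq 1\}$ is closed. If $l\ge\max\{i,j\}$ and $0\le t\le1$, then $s_{l+1}-s_j-tu_i\in K$. Consequently,
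$$C_F+tu_i\subset C_F\qquad(i\ge1,\ 0\le t\le1).\tag{8}$$
Put $R_1:=1$, $R_{j+1}:=R_j+\rho(s_{j+1}-s_j)+1$ and $D_j:=s_j-R_jF$. Then $D_j-F\subset D_{j+1}$, so the sets $D_j$ increase and their union is $C_F$.

Next we choose $\eta_j\in(0,1]$ inductively, and set
$$M_j:=\tfrac12m_F(\eta_j),\quad t_j:=\frac{R_j}{M_j},\quad r_j:=t_j\eta_j,\quad \Lambda_j:=1+\sum_{i<j}\frac{a_i}{r_i},\quad a_j:=j\Lambda_jt_j .$$
The number $\Lambda_j$ does not depend on $\eta_j$, and
$$\frac{a_j}{r_j^\alpha}=\frac{j\Lambda_jR_j^{1-\alpha}}{M_j^{1-\alpha}\eta_j^\alpha}.$$
By (7), we can therefore arrange that $M_j\ge R_j$ and $a_j\le2^{-j}r_j^\alpha$. In particular, $r_j\le t_j\le1$. Define
$$h_j(x):=\Big[1-\frac{d(x,D_j)}{r_j}\Big]_+,\qquad h:=\sum_{j\ge1}a_jh_j .$$
The series converges uniformly, so $h$ is continuous, and $0\le h\le1$. For $\alpha>0$, the estimate
$$|h_j(x)-h_j(y)|\le\min\{1,\|x-y\|/r_j\}\le\|x-y\|^\alpha/r_j^\alpha$$
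shows that $h$ is $\alpha$-Hölder. Let
$$\chi:=\min\{1,d(\cdot,S)\},\qquad f:=\chi\cdot(1+h).$$
Then $0\le f\le2$, the function $f$ has the required regularity, and its solution set is $S$.

Fix $x\in C_F\setminus S$, and take $j>\|F\|$ with $x\in D_j$. Put $c:=(s_j-x)/t_j$. Since $1\le M_j<m_F(\eta_j)$, some $u\in F$ satisfies $d(c-u,M_jF)>\eta_j$. By density, we may take $u$ among the $u_i$. The point $y:=x+t_ju$ belongs to $C_F$ by (8), and
$$d(y,D_j)=t_j\,d(c-u,M_jF)>r_j .$$
Thus $h_j(x)=1$ and $h_j(y)=0$, so $y\ne x$.

For $l>j$ we have $h_l(y)\le1=h_l(x)$. The sum of the terms of $h$ with index less than $j$ is $\Lambda_j$-Lipschitz. It follows that
$$h(x)-h(y)\ge a_j-\Lambda_jt_j\|F\|\ge(j-\|F\|)t_j .$$
Hence
$$f(x)-f(y)=\chi(x)\big(h(x)-h(y)\big)+\big(\chi(x)-\chi(y)\big)\big(1+h(y)\big)\ge\big[\chi(x)(j-\|F\|)-2\|F\|\big]t_j .$$
Here $\chi(x)>0$, $T_F(x,y)\le t_j$, and $j$ can be arbitrarily large. So $(\mathrm D_\beta)$ holds for every $\beta$.

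Finally, $s_{j+1}/2\in C_F$ and $d(s_{j+1}/2,S)\ge\|s_{j+1}\|/4\to\infty$. Thus $T_F(\cdot,S)$ is unbounded on $C_F$, whereas $f\le2$. □

*Proof of Theorem 3.1* [Necessity] Proposition 3.2 shows that $0\in\operatorname{qri}F$ is necessary in all three parts. If $m_F(\eta)$ is not $O(\eta^{-p})$, then (7) holds, and Proposition 3.3 completes the converse in (ii). If $\operatorname{icr}F=\emptyset$, Lemma 2.1 (ii) gives (7) with $\alpha=0$. Then $F$ is not admissible for continuous functions, and hence not for lower semicontinuous ones.

[Sufficiency] Suppose that $(\mathrm D'_\beta)$ holds and $(\mathrm E_\beta)$ fails. Put $g:=[f]_+$, take $b,x,u$ from Lemma 2.2 (iii), and let $z_0:=x+u\in Z_b(g)\setminus S$. Choose $s\in S$ with $s-x\in K$. Then $z_0\in s+Y$. In each case we contradict Lemma 2.2 (ii).

If $\dim Y=1$, then $K$ is a line or a ray. Since $\rho(u)<T_F(x,S)\le\rho(s-x)$, in both cases $s-x-u\in K$. Thus $z_0\in C_F$, a contradiction.

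Consider (i) and (ii), with $\alpha=1$ in (i). Put $R:=(g(z_0)+1)/b$. Since $z_0+RF$ is compact, there is $r>0$ such that $g$ is $\alpha$-Hölder, with some constant $H>0$, on $V:=z_0+RF+r\mathbb B$. We may also assume that $0<g\le bR$ on $z_0+r\mathbb B$. McShane's extension [15],
$$\tilde g(z):=\inf_{y\in V}\{g(y)+H\|z-y\|^\alpha\},$$
is nonnegative, is $\alpha$-Hölder on $X$, and agrees with $g$ on $V$.

For $b'\ge b$, the sets $Z_{b'}(g)$ and $Z_{b'}(\tilde g)$ have the same points in $z_0+r\mathbb B$. Indeed, at such points their defining inequalities coincide for increments in $RF$, and both hold trivially for increments of gauge greater than $R$. Fix $b'\in(b,\beta)$. Proposition 3.1, applied to $\tilde g$, gives a point of $Z_{b'}(g)\cap(s-K)$ in $z_0+r\mathbb B$. This point belongs to $C_F\setminus S$, a contradiction.

Consider (iii). By Lemma 2.1 (ii), there is $c\in Y$ with $c-F\subset K$. Put $L:=s+Y$. Since $g$ is real-valued and lower semicontinuous, Baire's theorem gives $N>0$ and a nonempty relatively open set $U\subset L$ on which $g\le N$. Let $R:=N/b$.

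For $y\in U\cap(s-Rc-K)$, Lemma 2.2 (i) gives $v\in RF$ with $y+v\in Z_b(g)$. Moreover,
$$y+v\in s-(Rc-v)-K\subset s-K\subset C_F .$$
By Lemma 2.2 (ii), $y+v\in S$, so $y\in S-RF$. Such points $y$ are dense in $U$, and $S-RF$ is closed. Hence $U\subset C_F$. The set $z_0+K$ is dense in $L$, so it meets $U$. Therefore $z_0\in U-K\subset C_F$, a contradiction. □

The following example shows that every critical exponent occurs.

**Example 3.1** Let $X$ be infinite-dimensional. Take a normalized basic sequence $(e_n)$, with biorthogonal functionals $e_n^*\in X^*$ satisfying $\|e_n^*\|\le\Gamma$. Given positive numbers $a_n\to0$, let
$$\Delta:=\Big\{\sum_n\lambda_na_ne_n\ \Big|\ \lambda_n\ge0,\ \sum_n\lambda_n\le1\Big\},\qquad F:=\Delta-\sum_{n\ge1}2^{-n-1}a_ne_n .$$
The set $F$ is compact and convex, and $0\in\operatorname{qri}F$ because $\pm e_n\in K$. With $N(\eta):=\#\{n\mid a_n\ge\eta\}$, we claim that
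$$\tfrac12N(4\Gamma\eta)\le m_F(\eta)\le\max\{1,N(\eta)\}.\tag{9}$$

By translation invariance, we may compute with $\Delta$. The upper bound follows by taking $c:=\sum_{a_n\ge\eta}a_ne_n$. Conversely, suppose that $c-\Delta\subset M\Delta+\eta\mathbb B$. Testing with $a_ne_n\in\Delta$ gives $e_n^*(c)\ge a_n-\Gamma\eta$. Testing with $0$ gives $w\in M\Delta$ with $\|c-w\|\le\eta$. Thus $e_n^*(w)\ge a_n/2$ whenever $a_n\ge4\Gamma\eta$, and
$$M\ge\sum_ne_n^*(w)/a_n\ge\tfrac12N(4\Gamma\eta).$$

For $a_n=n^{-\nu}$ with $\nu>0$, (9) gives $\alpha_F=1/(1+\nu)$. For $a_n=1/\log(n+1)$ we get $\alpha_F=1$, so $F$ is admissible for locally Lipschitz functions but for no Hölder class with $\alpha<1$. For $a_n=2^{-n}$ we get $\alpha_F=0$ with $m_F$ unbounded, so $F$ is admissible for every Hölder class but not for continuous functions.

**Remark 3.1** Both behaviors occur at the critical exponent. For $a_n=(n\log^q(n+1))^{-\nu}$ with $q\in\mathbb R$, (9) gives $m_F(\eta)\asymp\eta^{-1/\nu}|\log\eta|^{-q}$. By Theorem 3.1 (ii), the set $F$ is admissible at $\alpha=1/(1+\nu)$ for large $q$, and it is not for $q<0$.

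**Remark 3.2** The condition in Theorem 3.1 (iii) is weaker than requiring $K$ to be a subspace. The set $\{u\in\ell_2\mid-4^{-n}\le u_n\le2^{-n}\text{ for all }n\}$ satisfies it, since it has a center of symmetry and its cone is dense. Yet this cone contains $(2^{-n})$ and not $(-2^{-n})$.

## 4 Applications

In this section, $f$ is convex and continuous. For $\beta>0$, Long's subdifferential condition reads

$(\mathrm G_\beta)$ $\ \sigma_F(-x^*)\ge\beta$ for all $x\in C_F\setminus S$ and $x^*\in\partial f(x)$.

### 4.1 The Subdifferential Criterion

**Theorem 4.1** *If $0\in\operatorname{qri}F$ or $\dim Y=1$, then $(\mathrm G_\beta)$ and $(\mathrm E_\beta)$ are equivalent for every continuous convex $f$ and every $\beta>0$. In every other case, some Lipschitz function, which is the maximum of two $C^\infty$ convex functions, satisfies $(\mathrm G_\beta)$ for some $\beta>0$ and has no generalized global error bound.*

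*Proof* Let $x\in C_F\setminus S$. Assume $(\mathrm E_\beta)$, and choose $u\in F$ with $x+tu\in S$, where $t:=T_F(x,S)>0$. For $x^*\in\partial f(x)$, we have $\beta t\le f(x)\le t\langle-x^*,u\rangle$. This proves $(\mathrm G_\beta)$, as in [14].

Conversely, assume $(\mathrm G_\beta)$. The set $F$ is compact and convex, and $\partial f(x)$ is weak\* compact and convex. The minimax theorem [18] gives
$$\min_{u\in F}f'(x;u)=\max_{x^*\in\partial f(x)}\min_{u\in F}\langle x^*,u\rangle\le-\beta .$$
A short step in a minimizing direction proves $(\mathrm D'_b)$ for each $b\in(0,\beta)$. Since $f$ is locally Lipschitz, Theorem 3.1 gives $(\mathrm E_b)$ for all such $b$, and hence $(\mathrm E_\beta)$.

Now let $\dim Y\ge2$ and $0\notin\operatorname{qri}F$. Take $\Pi$, $\bar u$ and $\delta$ from the proof of Proposition 3.2, and choose $\varepsilon>0$ with $\varepsilon|(\Pi\bar u)_1|\le\delta/2$. Define
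$$f(x):=\max\Big\{\varepsilon\Big(\sqrt{1+\xi_1^2}-1\Big)-\xi_2,\ \xi_2\Big\},\qquad\xi:=\Pi x .$$
Then $S=\ker\Pi$. At a point of $C_F\setminus S$, (5) gives $\xi_2\le0$ and $\xi\ne0$, so only the first function is active. Its derivative $x^*$ satisfies $\langle-x^*,\bar u\rangle\ge\delta/2$. Thus $(\mathrm G_{\delta/2})$ holds.

If $\Pi x=-tv$ with $t>0$ and $v\in\Pi K\setminus\{0\}$, then $x\in C_F\setminus S$, and (6) gives
$$T_F(x,S)\ge t\|v\|/\|\Pi F\|,\qquad f(x)=tv_2+O(t^2).$$
Letting $t\downarrow0$, we see that $(\mathrm E_\beta)$ would imply $\beta\|v\|\le\|\Pi F\|\,v_2$ for all $v\in\Pi K$. This is impossible because $(1,0)\in\overline{\Pi K}$. □

**Remark 4.1** Theorem 4.1 extends [14, Theorem 4.4] to infinite-dimensional sets of directions, with the best constant. In finite dimensions, it says that the criterion is valid exactly when $F$ is a segment or the origin is a relative interior point of $F$.

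### 4.2 Differentiability and Compactness

The nonsmoothness of the counterexample in Theorem 4.1 is necessary.

**Theorem 4.2** *If $f$ is convex, continuous and Gâteaux differentiable, then $(\mathrm G_\beta)$ implies $(\mathrm E_\beta)$ for every compact convex $F$ containing the origin.*

*Proof* Let $x\in C_F\setminus S$ and $t:=T_F(x,S)$. Choose $u\in tF$ with $y:=x+u\in S$. For $0\le\lambda<1$, the point $x+\lambda u$ belongs to $C_F\setminus S$. Hence $f(y)=0$.

The derivative of $f$ is locally bounded and norm-to-weak\* continuous. So $\nabla f(x+\lambda u)\to\nabla f(y)$ uniformly on the compact set $F$ as $\lambda\uparrow1$. By $(\mathrm G_\beta)$, there is $w\in F$ with $\langle\nabla f(y),w\rangle\le-\beta$.

Suppose that $f(x)<\beta t'$ for some $t'\in(0,t)$. By convexity,
$$\langle\nabla f(y),t'w-u\rangle\le-\beta t'+f(x)<0 .$$
Thus $x+(1-\lambda)u+\lambda t'w\in S$ for small $\lambda>0$. This gives $t\le(1-\lambda)t+\lambda t'$, a contradiction. □

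Finally, compactness cannot be replaced by boundedness and closedness in Theorem 4.1, even in a Hilbert space.

**Example 4.1** Let $X=\ell_2$, with unit vectors $e_n$, and let $\omega:=(2^{-n})_{n\ge1}$. Put
$$F:=\{u\mid\|u\|\le1,\ u_n\le4^{-n}\text{ for all }n\},\qquad f(x):=\big\|\big(x+\tfrac14\|x\|\omega\big)^+\big\|+\tfrac14\|x\|,$$
where the positive part is taken coordinatewise. The cone $K$ contains all finitely supported sequences, so $0\in\operatorname{qri}F$. The function $f$ is convex and Lipschitz, and $S=\{0\}$.

If $x\in C_F\setminus S$, then $x_n\ge-M4^{-n}$ for some $M$ and all $n$. Therefore $v:=(x+\frac14\|x\|\omega)^+\ne0$, and $u:=-v/\|v\|$ belongs to $F$. For $0<t\le\|v\|$, using $\|\omega\|\le1$, we get
$$f(x+tu)\le(\|v\|-t)+\tfrac t4+\tfrac14(\|x\|+t)=f(x)-\tfrac t2 .$$
So $(\mathrm G_{1/2})$ holds. However, $T_F(-e_n,S)=4^n$ and $f(-e_n)\le1/2$, so there is no generalized global error bound.

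## 5 Conclusions

For compact convex sets of directions, we have determined when the closedness assumption in Long's Caristi-like criterion can be removed for locally Lipschitz, continuous and real-valued lower semicontinuous functions. We have also found the exact range of validity of his subdifferential criterion. For Hölder functions, the critical exponent is exact, but our necessary and sufficient growth conditions differ by a power of a logarithm. That gap remains open, as does the classification of noncompact sets of directions.
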